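# The conditioning of equitable partitioning with obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal equitable partition of a polygonal territory among $n$ facilities is recovered from $n$ Lagrange multipliers, or prices. We ask how obstacles affect the conditioning of these prices. We fix a positive lower bound on the demand density and an upper bound on the isoperimetric constant of the territory, and we consider price vectors in which no facility is priced out. With at most $m$ obstacles, we show that the worst-case ratio of the mean squared price error to the dual optimality gap has order exactly $\min\{n,\sqrt{n+m}\}$. The upper bound is independent of the number of vertices, the facility locations and the capacities, and it allows ties on sets of positive area. The same quantity governs the worst-case sensitivity of the prices to the capacities and, for equal capacities and small steps, the worst-case speed of decentralized price adjustment. The main tool is a Gauss–Bonnet inequality for shortest path maps, in which each obstacle counts as one extra facility.

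**Keywords:** Equitable partitions; shortest path maps; semi-discrete optimal transport; error bounds

## 1 Introduction

Prices are a standard device for sharing demand among facilities. Every customer chooses the facility that is cheapest once travel is included, and the prices are adjusted until each facility receives its quota. Carlsson, Carlsson and Devulapalli [2] showed that this device produces optimal, relatively star-convex districts in a polygon with obstacles. They compute the prices by maximizing a concave dual function, either with cutting planes or with a decentralized ascent scheme.

In this paper we ask what the obstacles do to that maximization problem. If a price vector is nearly optimal in value, how close is it to the optimal one? Obstacles can create narrow passages, and we account for these with an isoperimetric constant. The question is whether they do any further harm and, if so, whether it depends on their number, their perimeter or their vertices.

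We show that their number decides the worst case. With $n$ facilities and at most $m$ obstacles, and under the assumptions stated below, the worst-case ratio of the mean squared price error to the optimality gap has order

$$K=\min\{n,\sqrt{n+m}\}$$

(Theorems 4 and 5). There are thus three regimes. Up to $n$ obstacles cost only a constant factor, however many vertices they have. Between $n$ and $n^2$ obstacles the ratio grows like $\sqrt m$, and beyond $n^2$ it stops growing. The proof rests on an inequality that needs no isoperimetric assumption. It bounds the change in the customers' directions of travel, with a constant that depends only on the area and on $n+m$ (Theorem 3).

### Related work

The problem of [2] is a semi-discrete transport problem whose cost is an unsquared distance. For $C^2$ costs satisfying the twist condition, and under further assumptions, Kitagawa, Mérigot and Thibert [9] proved strong concavity of the dual where the cell masses are bounded below. Bansil and Kitagawa [1, Theorem 1.10] bounded price changes by mass changes, with a constant that contains $n^4$ and depends on the smallest mass. Geodesic distance among obstacles is neither $C^2$ nor twisted. Without obstacles, algorithms for the unsquared cost appear in [8] and [4], and the latter proposes an instance-dependent condition number.

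Stability estimates that are uniform in $n$ are known for the quadratic cost [3, 10] and for powers $p>1$ [12]. Theorem 5 shows that the dual has no such uniform growth bound when $p=1$. The closest result to ours is due to Han and Zhu [7, Section 5.3]. For squared sub-Riemannian distances, they bound the variance of the difference of two potentials by $O(n)$ times the Wasserstein distance between the targets, provided one target has $n$ atoms. They exploit the gaps between finitely many price differences, and our bound of order $n$ uses the same idea. To our knowledge, the bound of order $\sqrt{n+m}$ and the matching examples are new, even for $m=0$.

Theorem 3 is in the spirit of the coercivity estimates of Mérigot [11] (see also [6]), which combine an optimality gap with a bound on the singularities of a convex potential. Here the singularities are controlled by topology instead. The structure of shortest path maps is classical [13], and Wang [14] used planarity to show that the walls of a single-source map form $O(m+1)$ curves. Theorem 2 is a metric refinement of this kind of count.

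### Notational conventions and technical assumptions

The territory $R$ is a closed connected region of area $A$, bounded by $m+1$ disjoint simple polygons. We write $d$ for the Euclidean shortest-path distance in $R$ and $D$ for the corresponding diameter. The facilities are $P=\{p_1,\dots,p_n\}\subset R$, with $n\ge2$. Their capacities $c_i>0$ sum to $1$. Demand is a probability measure $d\mu=f\,dA$.

We write $\operatorname{Var}_\mu$ for the variance of a function. For a vector $v$, we write $\operatorname{Var}_c(v)$ for its variance with weights $c$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

From Section 4 onward we make two assumptions. First, $f\ge L^{-2}$ for some length $L$, so that $A\le L^2$. For uniform demand we take $L=\sqrt A$. Second, there is a constant $\kappa$ such that

$$\operatorname{Var}_\mu(w)^{1/2}\le\kappa\iint_R\sqrt f\,|\nabla w|\,dA\qquad\text{for all Lipschitz }w. \tag{1}$$

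This is the functional form of the relative isoperimetric inequality. It is scale invariant, and it holds for some $\kappa$ whenever $f$ is also bounded above. For the coarea formula and the basic facts on Sobolev functions we refer to [5].

## 2 Problem formulation and applications

The partitioning problem asks for districts $R_i$ with $\mu(R_i)=c_i$ that minimize $\sum_i\int_{R_i}d(x,p_i)\,d\mu$. Its dual is to maximize the concave function

$$H(\lambda)=c^T\lambda+\int u_\lambda\,d\mu,\qquad u_\lambda(x)=\min_i\{d(x,p_i)-\lambda_i\}.$$

Adding a constant to all prices leaves $H$ unchanged, which is why we measure errors by variances. An *assignment* for $\lambda$ is a measurable choice $i(x)$ of a minimizing index. Its *mass vector* $g$ has entries $g_i=\mu\{x:i(x)=i\}$. Ties can have positive area (these are the ambiguous dominance regions of [2]), so $g$ need not be unique. We use the following result from Section 3 of [2].

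**Theorem 1.** *The function $H$ attains its maximum, and every maximizer $\lambda^*$ has an assignment with mass vector $c$.*

If $\lambda_i-\lambda_j>d(p_i,p_j)$, then facility $j$ is *priced out*: its index is minimal nowhere. Hence $\lambda^*$ lies in the polyhedron

$$\Lambda=\{\lambda:|\lambda_i-\lambda_j|\le d(p_i,p_j)\text{ for all }i,j\},$$

which is, up to normalization, the search region of the cutting plane method in [2]. Let $G(\lambda)=H(\lambda^*)-H(\lambda)$ be the *optimality gap*. Our problem is to determine how large $\operatorname{Var}_c(\lambda-\lambda^*)/G(\lambda)$ can be on $\Lambda$.

We will often compare two price vectors $\lambda,\lambda'$, with assignments $i(x),j(x)$ and mass vectors $g,g'$. We then write

$$v=\lambda'-\lambda,\qquad w=u_\lambda-u_{\lambda'},\qquad \Delta=(g'-g)^Tv=\int\big(v_{j(x)}-v_{i(x)}\big)\,d\mu. \tag{2}$$

Using each minimizing index as a competitor in the other minimum gives

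$$v_{i(x)}\le w(x)\le v_{j(x)}. \tag{3}$$

Integrating the first inequality shows that $g-c$ is a subgradient of $G$ at $\lambda$. We have three applications in mind.

**Stopping rules.** A solver can certify the value of its current iterate, but the districts are drawn from the prices. Theorem 4 converts the first kind of accuracy into the second.

**Changing capacities and facilities.** Quotas are revised, and facilities move during the Lloyd iteration of [2]. Theorem 6 bounds the resulting change in the dual solution.

**Decentralized control.** In the control policy of [2], each facility adjusts its price using only the mass of its own district. Theorem 7 gives the convergence rate of this policy.

## 3 Routes and walls

Fix $\lambda$ and put $u=u_\lambda$. A *route* to $x$ is a shortest path to $x$ from a facility whose index is minimal at $x$. Routes are polygonal and turn only at reflex vertices of $R$, and $u$ increases along them at unit rate. An initial portion of a route is a route, and it may be replaced by any other route with the same endpoint. The *wall set* $\Sigma$ consists of the interior points of $R$ at which two routes arrive in different directions.

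Let $V$ consist of the facilities and the vertices of $R$. We call $(R,P)$ *generic* if the facilities are distinct interior points, no three points of $V$ are collinear, and the Euclidean distances between pairs of points of $V$ are linearly independent over $\mathbb Q$. We then call $\lambda$ generic if no difference $\lambda_i-\lambda_j$ with $i\ne j$ is an integer combination of these distances.

Generic pairs $(R,P)$ are dense. Indeed, a nontrivial combination of the distances is analytic on the connected set of configurations of distinct points. It is not identically zero, because it is not differentiable where a suitable pair of points collides. Its zero set is therefore null.

**Theorem 2.** *Let $(R,P)$ and $\lambda$ be generic. Then $\Sigma$ is a finite union of arcs, all but finitely many of its points have exactly two arrival directions $e_+,e_-$, and*

$$\int_\Sigma|e_+-e_-|\,ds\le2\sqrt{\pi A(n+m-1)}.$$

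*Proof.* By genericity, each point of $V$ has exactly one route. A facility whose own route is nontrivial is priced out, and we delete it. This only lowers $n$.

For an interior point $x\notin P$, an *anchor* of $x$ is the last point of $V$ on a route to $x$. Distinct anchors lie in distinct directions, so $\Sigma$ is the set of points with at least two anchors. If $a$ is an anchor of $x$, the open segment $(a,x)$ lies in the interior of $R$. Its points have $a$ as their only anchor, since otherwise some route to $x$ would turn at an interior point.

*Step 1: local structure.* Let $x$ have anchors $a_1,\dots,a_k$. For $y$ near $x$, put $\varphi_l(y)=u(a_l)+|y-a_l|$, with one exception. Suppose that $a_l$ lies on the segment from its predecessor $a_l'$ (on its route) to $x$. The points near $x$ that are visible from $a_l'$ then form a half-disc bounded by the line through $a_l'$ and $x$. On that half-disc we put $\varphi_l(y)=u(a_l')+|y-a_l'|$. The two formulas and their gradients agree on the line, so each $\varphi_l$ is $C^1$.

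Since $V$ is finite and $R$ is closed, any anchor $a$ of a point sufficiently near $x$ sees $x$ and satisfies $u(x)=u(a)+|x-a|$. It is therefore some $a_l$ or some exceptional $a_l'$. Thus $u=\min_l\varphi_l$ near $x$, and $\Sigma$ is locally the set where this minimum is attained twice.

The vectors $\nabla\varphi_l(x)$ are distinct unit vectors, so in any direction from $x$ at most two of the $\varphi_l$ are minimal to first order. For $k\ge2$, the implicit function theorem now shows that exactly $k$ arcs of $\Sigma$ leave $x$. They bisect the $k$ angles between consecutive segments $[x,a_l]$.

We call $x$ a *junction* if $k\ge3$. The components of the rest of $\Sigma$ are $C^1$ curves, which we call *edges*. All the sets involved are semialgebraic, so there are finitely many junctions and edges, and the anchors change finitely often along each edge. Also, $\Sigma$ is closed in the interior of $R$.

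*Step 2: counting edges.* We claim that each component $U$ of $\operatorname{int}R\setminus\Sigma$ contains a facility. The anchor of any point of $U\setminus P$ lies in $\overline U$, so we may choose $a\in V\cap\overline U$ with $u(a)$ least. If $a$ is a facility, then $a\in U$.

Otherwise, let $a'$ precede $a$ on its unique route. By the limiting argument of Step 1, interior points near $a$ have anchor $a$ or $a'$. They cannot have both, since equality of the two lengths would put $a$ on the segment from $a'$. A whole sector of $\operatorname{int}R$ at $a$ therefore avoids $\Sigma$ and lies in $U$. This sector contains points with anchor $a'$. Hence $a'\in\overline U$ and $u(a')<u(a)$, a contradiction.

The plane graph $\overline\Sigma\cup\partial R$ thus has at most $n+m+1$ faces. On $\partial R$ it has equally many vertices and edges. If $\Sigma$ has $E$ edges and $J$ junctions, Euler's formula gives

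$$E-J\le n+m-1. \tag{4}$$

*Step 3: total turning.* Parametrize an edge by arc length. The arrival directions $e_\pm$ have equal tangential components, so they make the same angle $\theta\in(0,\pi)$ with the tangent, on opposite sides. In particular $|e_+-e_-|=2\sin\theta$.

Let $r_\pm$ be the distances to the two anchors. Each $e_\pm$ rotates towards the tangent direction with angular speed $\sin\theta/r_\pm$. Thus $\theta$ is continuous and, except at finitely many points,

$$-2\theta'=\sin\theta\,\big(r_+^{-1}+r_-^{-1}\big)>0.$$

It follows that no edge is a closed curve without endpoints. The integral of the right-hand side along the edge is $2\pi-\psi_0-\psi_1$, where $\psi_0=2(\pi-\theta_{\rm start})$ and $\psi_1=2\theta_{\rm end}$ are nonnegative.

At an end that is a junction, $\psi$ is the angle between consecutive anchor segments that the edge bisects. These angles sum to $2\pi$ at each junction. Summing over the edges and using (4), we obtain

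$$\int_\Sigma\sin\theta\,\big(r_+^{-1}+r_-^{-1}\big)\,ds\le2\pi(E-J)\le2\pi(n+m-1). \tag{5}$$

*Step 4: area.* The open segments that join points of $\Sigma$ to their anchors are pairwise disjoint. Indeed, two that meet must have the same anchor and direction, and neither can contain a point of $\Sigma$. The area that they sweep out is therefore

$$\tfrac12\int_\Sigma\sin\theta\,(r_++r_-)\,ds\le A. \tag{6}$$

Since $(r_++r_-)(r_+^{-1}+r_-^{-1})\ge4$, the Cauchy–Schwarz inequality applied to (5) and (6) gives $\big(\int_\Sigma2\sin\theta\,ds\big)^2\le4\pi A(n+m-1)$. $\square$

We now let the walls move, and we remove the genericity assumption. Note that $-\nabla u_\lambda(x)$ is the direction in which the customer at $x$ sets off.

**Theorem 3.** *For any $R$, $P$ and density $f$, and any two price vectors with any assignments, the quantities in (2) satisfy*

$$\left(\iint_R\sqrt f\,|\nabla u_\lambda-\nabla u_{\lambda'}|\,dA\right)^2\le2\sqrt{\pi A(n+m-1)}\;\Delta.$$

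*Proof.* Suppose first that $(R,P)$ is generic and that the entries of $v$ are distinct. Then $\lambda+tv$ is generic for all but countably many $t$. Write $d_i=d(\cdot,p_i)$. We restrict attention to the set of full measure on which $u_\lambda$, $u_{\lambda'}$ and all the $d_i$ are differentiable. There, every shortest path from $p_i$ arrives in the direction $\nabla d_i$. Moreover $\nabla u_\lambda=\nabla d_i$ for every minimizing index $i$, and likewise for $\lambda'$.

For fixed $x$, consider the lower envelope of the lines $t\mapsto d_i(x)-\lambda_i-tv_i$ on $(0,1)$. It passes through a sequence of indices with increasing $v_i$. Let $X_{ij}$ be the set of $x$ for which it switches directly from $i$ to $j$. The switch happens at time

$$\tau_{ij}(x)=\frac{d_j(x)-\lambda_j-d_i(x)+\lambda_i}{v_j-v_i}.$$

Put $\delta_{ij}=|\nabla d_i-\nabla d_j|$. Telescoping along the envelope gives

$$|\nabla w|\le\sum_{i,j}\delta_{ij}\mathbf 1_{X_{ij}},\qquad\sum_{i,j}(v_j-v_i)\mathbf 1_{X_{ij}}(x)\le v_{j(x)}-v_{i(x)},$$

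where the sums run over pairs with $v_j>v_i$. By the Cauchy–Schwarz inequality,

$$\left(\iint_R\sqrt f\,|\nabla w|\,dA\right)^2\le\Delta\sum_{i,j}\iint_{X_{ij}}\frac{\delta_{ij}^2}{v_j-v_i}\,dA.$$

Since $|\nabla\tau_{ij}|=\delta_{ij}/(v_j-v_i)$, the coarea formula shows that the last sum equals

$$\int_0^1\sum_{i,j}\int_{X_{ij}\cap\{\tau_{ij}=t\}}\delta_{ij}\,ds\,dt.$$

For fixed $t$, the inner domains are disjoint. Their points with $\delta_{ij}>0$ lie in the wall set of $\lambda+tv$, and $\delta_{ij}=|e_+-e_-|$ there except at junctions. Theorem 2 now proves the claim in this case.

In general, fix $0<s<1/2$ and put $\alpha=\lambda+sv$ and $\beta=\lambda+(1-s)v$. Choose generic $(R_k,P_k)\to(R,P)$, and choose $\alpha_k\to\alpha$ and $\beta_k\to\beta$ such that $\beta_k-\alpha_k$ has distinct entries. A fixed triangulation of $R$ gives piecewise affine homeomorphisms $\Phi_k:R\to R_k$ whose derivatives tend uniformly to the identity. Transport $\mu$ by $\Phi_k$, choose any assignments for $\alpha_k$ and $\beta_k$, and define $\Delta_k$ as in (2).

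The distances converge uniformly. So for fixed $x$ and large $k$, an index that is minimal for $\alpha_k$ at $\Phi_k(x)$ is minimal for $\alpha$ at $x$. By (3), its entry in $v$ is at least $v_{i(x)}$. Similarly, an index that is minimal for $\beta_k$ has entry at most $v_{j(x)}$. The integrands are uniformly bounded, so Fatou's lemma gives $\limsup\Delta_k\le\Delta$.

The functions $(u_{\alpha_k}-u_{\beta_k})\circ\Phi_k$ converge uniformly to $u_\alpha-u_\beta$ and have uniformly bounded gradients. The functional $\iint\sqrt f\,|\nabla\,\cdot\,|\,dA$ is lower semicontinuous under such convergence. The desired bound therefore holds with $u_\alpha-u_\beta$ in place of $w$. Letting $s\to0$ and using lower semicontinuity again completes the proof. $\square$

**Remark 1.** *The constant $2\sqrt\pi$ cannot be lowered by 2%. Take uniform demand on a square checkerboard of $n$ unit cells, with a facility at the center of each. Let $\lambda=0$, and let $\lambda'$ equal $t$ on black cells and $0$ on white cells. As $t\to0$, each interior side contributes $t+o(t)$ to $\iint|\nabla w|\,dA$ and $ft^2(I+o(1))$ to $\Delta$, where $I=\int_{-1/2}^{1/2}\sqrt{1/4+y^2}\,dy\approx0.574$. There are asymptotically $2n$ sides, so the ratio of the two sides of the inequality approaches $1/(I\sqrt\pi)>0.98$.*

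## 4 Optimal conditioning

We now impose the assumptions $f\ge L^{-2}$ and (1), and we put

$$M=35\,\kappa(1+\kappa)\,LK,\qquad K=\min\{n,\sqrt{n+m}\}.$$

The next two theorems form our main result.

**Theorem 4.** *Whenever $\operatorname{osc}(\lambda-\lambda^*)\le3D$, and in particular for every $\lambda\in\Lambda$,*

$$\operatorname{Var}_c(\lambda-\lambda^*)\le M\,G(\lambda).$$

*Proof.* We first show that $D\le\pi\kappa L$. Fix $x_0\in R$ and let $F(r)=\mu\{x:d(x_0,x)\le r\}$. Apply (1) to a function of $d(x_0,\cdot)$ that rises linearly from $0$ to $1$ on $[r,r+\epsilon]$. Using $\sqrt f\le Lf$ and letting $\epsilon\to0$, we get $\sqrt{F(1-F)}\le\kappa LF'$ almost everywhere. So the increasing function $\arcsin\sqrt F$ has derivative at least $1/(2\kappa L)$ for almost every $r$ between $0$ and $\max d(x_0,\cdot)$. Its total increase is at most $\pi/2$, which proves the bound on $D$.

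Next we compare any two price vectors, in the notation (2). Theorem 3 and (1) give

$$\operatorname{Var}_\mu(w)\le2\kappa^2L\sqrt{\pi(n+m)}\;\Delta. \tag{7}$$

For a second bound, let $t_1<\dots<t_k$ be the distinct entries of $v$. Put $h_l=t_{l+1}-t_l$ and $Y_l=\{t_l<w<t_{l+1}\}$. By (3), we have $v_{j(x)}-v_{i(x)}\ge h_l$ on $Y_l$, so $\sum_lh_l\,\mu(Y_l)\le\Delta$.

Let $w_l$ be $w$ truncated to $[t_l,t_{l+1}]$. Its standard deviation is at most $h_l/2$. By (1) and $|\nabla w|\le2$, it is also at most $2\kappa L\mu(Y_l)$. Multiplying these bounds gives $\operatorname{Var}_\mu(w_l)\le\kappa Lh_l\,\mu(Y_l)$. Since $w-\sum_lw_l$ is constant,

$$\operatorname{Var}_\mu(w)\le n\sum_l\operatorname{Var}_\mu(w_l)\le\kappa Ln\,\Delta. \tag{8}$$

Together, (7) and (8) give $\operatorname{Var}_\mu(w)\le B\Delta$ with $B=\kappa(1+4\kappa)LK$. By (3) we also have $\int(w-v_{i(x)})^2\,d\mu\le\operatorname{osc}(v)\,\Delta$. Since $v_{i(x)}$ has variance $\operatorname{Var}_g(v)$, it follows that

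$$\operatorname{Var}_g(v)\le2\,(B+\operatorname{osc}v)\,\Delta. \tag{9}$$

Finally, let $\lambda$ be as in the statement. Apply (9) to $\lambda^*$, with mass vector $c$, and the midpoint $\lambda'=(\lambda+\lambda^*)/2$, with any mass vector $g'$. The subgradient inequality at $\lambda'$ gives

$$\Delta=(g'-c)^T(\lambda-\lambda')\le G(\lambda)-G(\lambda')\le G(\lambda).$$

Hence $\operatorname{Var}_c(\lambda-\lambda^*)\le(8B+12D)\,G(\lambda)$. As $K\ge\sqrt2$, we have $12D\le27\kappa LK$, and so $8B+12D\le M$. $\square$

In particular, $\lambda^*$ is unique up to an additive constant. Some restriction on $\lambda$ is necessary, because $G$ grows only linearly at infinity.

To show that $K$ has the right order, we build long, thin districts and use obstacles to make the routes meet their long sides transversally.

**Theorem 5.** *There are absolute constants $\kappa_0,\gamma>0$ with the following property. For all $n\ge2$ and $m\ge0$, there is an instance with $n$ facilities, at most $m$ obstacles, uniform demand and $c_i=1/n$, in which (1) holds with $\kappa=\kappa_0$ and $\lambda^*=0$. In this instance, some $\bar\lambda\in\Lambda$ satisfies*

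$$\operatorname{Var}_c(\bar\lambda)\ge\gamma LK\qquad\text{and}\qquad G(s\bar\lambda)\le s^2/500\quad(0<s\le1).$$

*In particular, $\operatorname{Var}_c(s\bar\lambda-\lambda^*)\ge\gamma LK\,G(s\bar\lambda)$ for all such $s$.*

*Proof.* *Step 1: the instance.* Put $b=1$ if $m<n$, and $b=\min\{n,\lfloor m/n\rfloor\}$ otherwise. In both cases $nb\ge K^2/4$. Let $q=\lfloor\sqrt{n/b}\rfloor$ and $k=\lfloor n/q\rfloor\ge2$.

Stack $n$ rectangles of width $1$ and height $b$ on the horizontal axis, $q$ to a column, with column $j=0,1,\dots$ lying over $[j,j+1]$. Their union $Q$ has $k$ full columns and possibly one incomplete column. Both $k$ and the height $qb$ lie between $\frac12\sqrt{nb}$ and $2\sqrt{nb}$.

If $m<n$, let $R=Q$. Otherwise, obtain $R$ by removing from $Q$ the open diamonds

$$|x_1-j|+\big|x_2-l-\tfrac12\big|<\tfrac14,\qquad j,l\in\mathbb Z.$$

Those centered on $\partial Q$ become notches, and at most $nb\le m$ become obstacles. We call the part of $R$ in a rectangle a *tile*, and we place a facility at the center of each tile. The tiles are congruent, and each has area at least $7b/8$.

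Folding along the sides of the rectangles maps $R$ onto any given tile, preserves path lengths, and sends all facilities to the center of that tile. On each tile, $u_0$ is therefore the distance within the tile to its own facility. So the tiles define an assignment $i(x)$ for $\lambda=0$ with mass vector $c$, and $0$ is optimal.

*Step 2: the isoperimetric constant.* For uniform demand, (1) reads $\inf_a\|w-a\|_{L^2(R)}\le\kappa\iint_R|\nabla w|\,dA$. In this step $C$ denotes an absolute constant.

Each diamond or notch lies in its own unit square or half-square of $Q$, and these have disjoint interiors. The extension theorem and the Poincaré inequality on these fixed shapes extend $w$ to $Q$ with $\iint_Q|\nabla w|\,dA\le C\iint_R|\nabla w|\,dA$.

The full columns form a rectangle $Q'$ of aspect ratio at most $4$. The Sobolev–Poincaré inequality gives an $a$ with $\|w-a\|_{L^2(Q')}\le C\iint_Q|\nabla w|\,dA$. Each unit square $T$ of the incomplete column has its own left neighbor $T'\subset Q'$, and the same inequality on $T\cup T'$ gives

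$$\|w-a\|_{L^2(T)}\le\|w-a\|_{L^2(T')}+C\iint_{T\cup T'}|\nabla w|\,dA.$$

Squaring and summing over $T$ proves (1) with an absolute constant.

*Step 3: the prices.* Let $\xi(x)\in[0,1]$ be the horizontal distance from $x$ to the right side of its rectangle. We claim that $\partial_1u_0\ge1/9$ almost everywhere on $\{\xi<1/8\}$.

The facility and all reflex vertices of a tile have $\xi\ge1/4$. The last segment of the shortest path to $x$ in the tile must therefore cross the band $1/8<\xi<1/4$ from left to right. While it does so, its height changes by at most $1$. Indeed, either the tile has height $1$, or the diamonds block the band at every half-integer height. The horizontal component of its direction is thus at least $1/\sqrt{65}>1/9$, as claimed.

Let $\omega(y)$ be the length of $[0,y]\cap\bigcup_{j\ge1}[j-\frac18,j]$, and put $\tilde u(x)=u_0(x)-\frac29\omega(x_1)$. On $\{\xi<1/8\}$ we have

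$$|\nabla\tilde u|^2=1-\tfrac49\,\partial_1u_0+\tfrac4{81}\le1,$$

and elsewhere $\nabla\tilde u=\nabla u_0$. So $\tilde u$ is $1$-Lipschitz for $d$. Define $\bar\lambda_i=-\tilde u(p_i)$, which equals $j/36$ for a facility in column $j$. Then $\bar\lambda\in\Lambda$.

The full columns hold at least half of the facilities, so

$$\operatorname{Var}_c(\bar\lambda)\ge\frac{k^2-1}{24\cdot36^2}\ge\gamma LK,$$

where we used $L\le2k$ and $K\le4k$.

*Step 4: the gap.* Write $\eta_i(x)=\bar\lambda_i-\bar\lambda_{i(x)}$. Then

$$G(s\bar\lambda)=\int\max_i\big\{s\eta_i(x)-\big(d(x,p_i)-u_0(x)\big)\big\}\,d\mu.$$

The terms with $\eta_i\le0$ are nonpositive. For the others we have $\eta_i\ge1/36$, and the Lipschitz property of $\tilde u$ gives

$$d(x,p_i)-u_0(x)\ge\eta_i-\big(\tfrac1{36}-\tfrac29\xi\big)_+.$$

The integrand is therefore at most $(s/36-2\xi/9)_+$. The distribution of $\xi$ under $\mu$ has density at most $8/7$, so $G(s\bar\lambda)\le\frac87\cdot\frac12\cdot\frac s{36}\cdot\frac s8=s^2/504$. $\square$

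**Remark 2.** *The $\ell_1$ norm is suggested in [2] as a way to obtain straight boundaries. With that norm, the ratio can have order $Ln$ in a square with no obstacles at all. Take $b=n$ and $q=1$ above, and omit the diamonds. Then $\partial_1u_0=1$ on $\{\xi<1/8\}$, so $\tilde u$ is $1$-Lipschitz for the $\ell_1$ distance. The variance and gap estimates hold as before, with $k=n$.*

## 5 Sensitivity of the prices

We next vary the data of the problem. Let $\nu=\sum_ic_i\delta_{p_i}$, and let $W_1$ be the Wasserstein distance for the metric $d$.

**Theorem 6.** *Under the assumptions of Section 4, the following hold.*

*(a) If $\lambda'$ is optimal for another positive capacity vector $c'$, then*

$$\operatorname{Var}_c(\lambda'-\lambda^*)\le M^2\sum_i\frac{(c_i'-c_i)^2}{c_i}.$$

*In the instance of Theorem 5, the reverse inequality holds for some $c'\ne c$ with $\gamma LK/4$ in place of $M$.*

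*(b) Let $\nu'$ be any probability measure on $R$, and let $u'$ maximize $\int u'\,d(\mu-\nu')$ among functions that are $1$-Lipschitz for $d$. Then*

$$\operatorname{Var}_\mu(u_{\lambda^*}-u')\le6M\,W_1(\nu,\nu').$$

*Proof.* (a) Write $\chi^2$ for the sum, and let $v=\lambda'-\lambda^*$. Both price vectors lie in $\Lambda$, so $\operatorname{osc}v\le2D$. By (9) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}_c(v)\le M\,(c'-c)^Tv\le M\chi\operatorname{Var}_c(v)^{1/2}.$$

For the reverse inequality, let $z$ be $s\bar\lambda$ minus its mean, and put $\rho=2G(z)/\|z\|$. This is positive by Theorem 4. Let $\lambda'$ minimize $G(\lambda)+\rho\|\lambda-z\|$. Then $\|\lambda'-z\|\le\|z\|/2$, so $\operatorname{Var}_c(\lambda')\ge\operatorname{Var}_c(z)/4$.

Moreover, $G$ has a subgradient $y$ at $\lambda'$ with $\|y\|\le\rho$, and the entries of $y$ sum to zero. Since $\rho=O(s)$, the vector $c'=c+y$ is positive for small $s$, and $\lambda'$ is optimal for it. We have $c'\neq c$ because $\lambda'$ is not constant. Finally, $\chi^2\le n\rho^2=4G(z)^2/\operatorname{Var}_c(z)$, so

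$$\frac{\operatorname{Var}_c(\lambda')}{\chi^2}\ge\left(\frac{\operatorname{Var}_c(z)}{4G(z)}\right)^2\ge\left(\frac{\gamma LK}4\right)^2.$$

(b) Put $w=u_{\lambda^*}-u'$ and $\Gamma=\int w\,d(\mu-\nu)$. The function $w$ is $2$-Lipschitz, and $\int w\,d(\mu-\nu')\le0$ by the optimality of $u'$. Hence $\Gamma\le2W_1(\nu,\nu')$.

Define $\lambda'\in\Lambda$ by $\lambda_i'=-u'(p_i)$, and put $v=\lambda'-\lambda^*$. Since $u_{\lambda^*}(p_i)=-\lambda_i^*$, we have $v_i=w(p_i)$. Since $u'\le u_{\lambda'}$, we have $G(\lambda')\le\Gamma$.

For the assignment of Theorem 1, the function $w(x)-v_{i(x)}$ takes values in $[0,2D]$ and has integral $\Gamma$. Theorem 4 now gives

$$\operatorname{Var}_\mu(w)\le2\operatorname{Var}_c(v)+4D\Gamma\le3M\Gamma.\qquad\square$$

## 6 Computational complexity

We finish with the decentralized policy of [2]. Let $c_i=1/n$ and iterate

$$\lambda^{t+1}=\lambda^t+\epsilon\,(c-g^t),$$

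where $g^t$ is the mass vector of any assignment for $\lambda^t$. The update is printed in [2] with the opposite sign, and we use the sign that ascends $H$.

**Theorem 7.** *Under the assumptions of Section 4, if $\lambda^0\in\Lambda$ and $0<\epsilon\le D$, then*

$$\operatorname{Var}_c(\lambda^t-\lambda^*)\le e^{-2\epsilon t/(nM)}\operatorname{Var}_c(\lambda^0-\lambda^*)+\frac{\epsilon M}2.$$

*In the instance of Theorem 5, with $\lambda^0=\bar\lambda$ and $\epsilon\le1/5$, halving the root mean squared error takes at least $\gamma nLK/\epsilon$ steps.*

*Proof.* A difference $\lambda_i^t-\lambda_j^t$ grows by at most $\epsilon$ in one step. If it exceeds $d(p_i,p_j)$, then $g_j^t=0$ and it does not grow at all. Hence $\operatorname{osc}(\lambda^t-\lambda^*)\le2D+\epsilon\le3D$ for all $t$, and Theorem 4 applies to every iterate.

The sum of the prices is conserved, so we may normalize $\lambda^*$ to make $z^t=\lambda^t-\lambda^*$ have mean zero. Since $\|g^t-c\|\le1$, the usual subgradient estimate gives

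$$\|z^{t+1}\|^2\le\|z^t\|^2-2\epsilon G(\lambda^t)+\epsilon^2\le\Big(1-\frac{2\epsilon}{nM}\Big)\|z^t\|^2+\epsilon^2.$$

The factor in parentheses is nonnegative because $D\le M$. Iterating and dividing by $n$ proves the upper bound.

For the lower bound, the subgradient inequality gives $(c-g^t)^T(\lambda^t-\lambda^0)\le G(\lambda^0)$. Expanding $\|\lambda^{t+1}-\lambda^0\|^2$ and summing over the steps yields

$$\|\lambda^t-\lambda^0\|^2\le\epsilon t\,\big(2G(\bar\lambda)+\epsilon\big)\le\epsilon t/4.$$

Halving the error requires $\|\lambda^t-\lambda^0\|^2\ge n\operatorname{Var}_c(\bar\lambda)/4\ge\gamma nLK/4$, and the claim follows. $\square$

Thus, for any fixed $\kappa\ge\kappa_0$ and in the limit of small steps, the worst-case number of steps needed to halve the price error has order

$$\frac{nL}{\epsilon}\,\min\{n,\sqrt{n+m}\}.$$
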